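# Muon Descent-Ascent Is Near-Optimal for Federated Stochastic Minimax Optimization under Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean nonconvex–PL minimax optimization, plain descent-ascent is suboptimal: smoothing reduces its dependence on the condition number $\kappa$ from $\kappa^2$ to $\kappa$ with exact gradients, and from $\kappa^4$ to $\kappa^2$ with noisy ones. We prove that no such acceleration exists in the spectral-norm geometry of Muon. With $N$ heterogeneous clients, $p$ local steps per round, and noise with a finite $s$-th moment, the dimension-free number of rounds needed to find an $\epsilon$-stationary point is
$$\tilde\Theta\Big(\frac{\kappa^2L\Delta}{\epsilon^2}\Big[1+\frac1{Np}\Big(\frac{\kappa\sigma}{\epsilon}\Big)^{\frac{s}{s-1}}\Big]\Big).$$
The lower bound holds for all randomized algorithms, even when the dual variable is a vector. It is attained by a retuned version of the FedMuon-DA method of Zhang and Gao (2025).

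## 1 Introduction

This paper determines the complexity of the federated matrix problem
$$\min_{X}\max_{Y}\ f(X,Y)\triangleq\frac1N\sum_{n=1}^Nf^{(n)}(X,Y).\tag{1}$$
Here $f$ may be nonconvex in $X$ and satisfies the Polyak–Łojasiewicz (PL) condition in $Y$. Client $n$ observes gradients of $f^{(n)}$ corrupted by heavy-tailed noise.

Zhang and Gao (2025) introduced FedMuon-DA for this problem. Under bounded variance their rate is $O(\kappa/(TNp)^{1/4})$ after $T$ rounds, which amounts to $\kappa^4/\epsilon^4$ samples. Their analysis uses the Frobenius norm and treats the matrix dimensions as constants.

Euclidean theory suggests that $\kappa^4$ is wasteful. Smoothed-AGDA needs only $\kappa^2/\epsilon^4$ samples (Yang et al., 2022), and Ha (2026) proved that two-timescale stochastic gradient descent ascent (SGDA) cannot match it. Muon, however, is steepest descent for the spectral norm, and translating a Euclidean guarantee into that norm costs powers of the dimension. This leaves the following question:

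**In Muon's own geometry, can any algorithm improve on plain Muon descent-ascent?**

### 1.1 Contributions

Up to logarithmic factors, the answer is no.

- We prove a lower bound for all randomized federated algorithms (Theorem 2). It is tight jointly in the condition number, accuracy, noise level, tail index, number of clients and number of local steps.
- We prove a matching dimension-free upper bound for FedMuon-DA with one extra damping parameter (Theorem 1).
- We develop a multiscale construction that realizes a smoothed maximum of many coordinates as the value of a globally PL game, while hiding its gradient behind long chains with weak signals.

The table compares results for one machine and $s=2$, omitting the factor $L\Delta$. The best earlier lower bounds that are not tied to one method are linear in $\kappa$ in both terms.

| Norm | Reference | Type | Complexity |
|---|---|---|---|
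| Euclidean | Yang et al. (2022) | upper bound, small $\epsilon$ | $\tilde O(\kappa\epsilon^{-2}+\kappa^2\sigma^2\epsilon^{-4})$ |
| Euclidean | Pan and Li (2026) | deterministic lower bound | $\Omega(\kappa\epsilon^{-2})$ |
| Euclidean | Zhang, Wu and Yang (2026) | stochastic lower bound | $\Omega(\kappa\sigma^2\epsilon^{-4})$ |
| Euclidean | Ha (2026) | SGDA only | $\Theta(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$ |
| Spectral | **This paper** | **all randomized algorithms** | $\tilde\Theta(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$ |

## 2 Related Work

### 2.1 Heavy-Tailed Noises

For minimization, Zhang et al. (2020) identified the sample complexity $\epsilon^{-(3s-2)/(s-1)}$. Liu and Zhou (2025) attained it with normalized momentum. We use the martingale inequality of the latter paper, and the Bernoulli masking of Arjevani et al. (2023) that underlies the former.

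### 2.2 Muon

Muon is due to Jordan et al. (2024), and its spectral-norm interpretation to Bernstein and Newhouse (2024). Hübler et al. (2026) and Zhang and Lin (2026) proved its optimality for heavy-tailed minimization, where no condition number arises. Zhai et al. (2026) gave upper bounds for orthogonalized updates in strongly concave games under spectral smoothness.

Guzmán and Nemirovski (2015) used smoothed maxima to rule out acceleration for convex minimization in $\ell_\infty$ and spectral norms. Our value function is of that kind. The new difficulty is to build a hard PL game with this value.

### 2.3 Federated Minimax Optimization

Sharma et al. (2022) analyzed local descent-ascent, and Shen et al. (2024) brought Euclidean smoothing to the federated setting. Our upper bound follows the algorithm and potential argument of Zhang and Gao (2025), whose control variates come from Karimireddy et al. (2020).

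The closest lower bound is that of Pan and Li (2026), which follows the PL lower bound of Yue et al. (2023). We borrow their idea of a dual chain scaled by a perspective transformation. We also use the odd–even splitting of Arjevani and Shamir (2015), and the random rotations and soft projections of Carmon et al. (2020).

## 3 Algorithm

### 3.1 Assumptions

**Notation.** For matrices, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\Phi(X)=\sup_Yf(X,Y)$ and $q=s/(s-1)$.

**Assumption 3.1 (Smoothness).** Each $\nabla_Xf^{(n)}$ and $\nabla_Yf^{(n)}$ is $L$-Lipschitz from the norm $\|X\|_2+\|Y\|_2$ to the nuclear norm.

**Assumption 3.2 (PL condition).** $\Phi$ is finite, and $\|\nabla_Yf\|_*^2\ge2\mu(\Phi-f)$ everywhere, with $\kappa=L/\mu\ge1$. The initial gaps satisfy $(\Phi(0)-\inf\Phi)+(\Phi(0)-f(0,0))\le\Delta$.

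**Assumption 3.3 (Heavy-tailed noises).** Each query returns a fresh unbiased gradient. For some $s\in(1,2]$, its $X$-error and $Y$-error each have $s$-th moment at most $\sigma^s$, in fixed inner-product norms that dominate the nuclear norm.

For example, a Frobenius moment bound $\sigma_F$ gives $\sigma=\sqrt r\,\sigma_F$, where $r$ bounds the smaller dimension of each matrix. No bound on heterogeneity is assumed.

### 3.2 Federated Algorithms

In each of $T$ rounds, every client makes $p$ adaptive queries to its own oracle. All information is shared at the end of the round. Queries and the output $\hat X$ are arbitrary measurable functions of the available information and a shared random seed.

### 3.3 FedMuon-DA

For a reduced SVD $U=P\Sigma Q^\top$, let $\operatorname{orth}(U)=PQ^\top$. Write $Z=(X,Y)$.

> **Algorithm 1.** Set $Z_0=0$. For $\lceil1/\beta\rceil$ warm-up rounds, client $n$ samples gradients at $Z_0$, with mean $g^{(n)}_{-1}$. Set $(U_{-1},V_{-1})=g_{-1}=\frac1N\sum_ng^{(n)}_{-1}$. For $t=0,\dots,T-1$:
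>
> 1. Client $n$ sets $Z^{(n)}_{t,0}=Z_t$. For $i=0,\dots,p-1$, it samples $g^{(n)}_{t,i}$ at $Z^{(n)}_{t,i}$ and computes
> $$(U^{(n)}_{t,i},V^{(n)}_{t,i})=(1-\alpha)(U_{t-1},V_{t-1})+\alpha\big(g^{(n)}_{t,i}+g_{t-1}-g^{(n)}_{t-1}\big),$$
> $$Z^{(n)}_{t,i+1}=Z^{(n)}_{t,i}+\tfrac1p\big(-\gamma_x\operatorname{orth}(U^{(n)}_{t,i}),\ \gamma_y\operatorname{orth}(V^{(n)}_{t,i})\big).$$
> It then sets $g_t^{(n)}=\frac1p\sum_ig^{(n)}_{t,i}$.
> 2. The server sets $Z_{t+1}=\frac1N\sum_nZ^{(n)}_{t,p}$, $g_t=\frac1N\sum_ng^{(n)}_t$ and $(U_t,V_t)=(1-\beta)(U_{t-1},V_{t-1})+\beta g_t$.

For $\alpha=\beta$, the updates are exactly those of Zhang and Gao (2025).

## 4 Convergence Analysis

Both theorems are stated in terms of
$$T_*=\frac{\kappa^2L\Delta}{\epsilon^2}\Big[1+\frac1{Np}\Big(\frac{\kappa\sigma}\epsilon\Big)^q\Big].$$

### 4.1 Convergence Rate of Algorithm 1

**Theorem 1.** Given Assumptions 3.1–3.3 and $\epsilon^2\le L\Delta$, let $c=1/500$ and set
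$$\beta=\min\Big\{1,Np\Big(\frac{c\epsilon}{\kappa\sigma}\Big)^q\Big\},\quad\alpha=\min\Big\{\beta,\frac{c\epsilon}{\kappa\sigma}\Big\},\quad\gamma_x=\frac{c\beta\epsilon}{\kappa^2L},\quad\gamma_y=3\kappa\gamma_x,\quad T=\Big\lceil\frac{2\Delta}{\gamma_x\epsilon}\Big\rceil.$$
Then $\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(X_t)\|_*\le\epsilon$. The total number of rounds is $O(T_*)$, with a constant depending only on $s$.

**Remark 4.1 (Convergence rate).** If $Np\le(\kappa\sigma/(c\epsilon))^{q-1}$, then $\alpha=\beta$, so the original updates suffice. For fixed $L,\Delta,\sigma$, the rate in this regime is $O(\kappa/(TNp)^{\frac{s-1}{3s-2}})$. For every $s<2$, this exponent exceeds the exponent $\frac{s-1}{2s}$ of Zhang and Gao.

### 4.2 A Matching Lower Bound

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $\sigma>0$ and $s\in(1,2]$, and let either $N\ge2$ or $N=p=1$. Put $\Lambda=4\log(3pT_*)$, and suppose that $\kappa$ and $L\Delta/\epsilon^2$ are both at least $\max\{1,\Lambda^{C_0}\}$. If a randomized $T$-round algorithm guarantees $\mathbb E\|\nabla\Phi(\hat X)\|_*\le\epsilon$ in all dimensions under Assumptions 3.1–3.3, then
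$$T\ge T_*/\Lambda^{C_0q}.$$
This holds even if $Y$ is a column vector. For $N=p=1$ and deterministic algorithms, it also holds with $\sigma=0$.

**Remark 4.2 (Communication and sample complexity).** Finding an $\epsilon$-stationary point takes $\tilde\Omega(\kappa^2L\Delta/\epsilon^2)$ rounds and $\tilde\Omega(\kappa^{2+q}L\Delta\sigma^q/\epsilon^{2+q})$ samples. Thus the gain from Euclidean smoothing has no dimension-free spectral counterpart.

**Remark 4.3 (Scope).** The hard instances are high-dimensional. Individual samples are not assumed smooth, so the theorem does not restrict variance reduction under that stronger assumption.

**Sketch of the proof of Theorem 2.** Normalize $L$ and $\epsilon$ to one, ignore logarithms, and let $\lambda\approx1/\kappa$. The value function is a smoothed maximum over about $\Delta/\lambda$ large blocks of coordinates, with heights spaced by about $\lambda$. Its gradient has $\ell_1$ norm of order one until all blocks have been lowered.

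A block is too large to discover one coordinate at a time. It is revealed as a whole only at the end of a dual chain with about $1/\lambda$ links. This gives $\kappa^2\Delta$ links in total. Each has gradient $O(\lambda)$, so noise can hide it for $(\kappa\sigma)^q$ samples.

The difficulty is to make this game globally PL. Writing the weights of the maximum as squares gives dimension-free smoothness, but creates saddle points. We remove them with $\log\kappa$ copies of the weights at geometrically decreasing scales. Each copy can move cheaply towards the next finer one, and the finest is guided by the primal variable. The gaps of the copies then telescope (Lemma B.4).

Appendix A proves Theorem 1. Appendices B and C prove Theorem 2.

## 5 Conclusion

In spectral geometry, Muon descent-ascent is optimal up to logarithms for federated nonconvex–PL problems under heavy-tailed noise. The factors $\kappa^2$ and $\kappa^4$, which are avoidable in Euclidean space, are intrinsic here. The optimal exponents for intermediate Schatten norms remain open.

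## A Appendix: Muon Update

**Lemma A.1** (Liu and Zhou, 2025). For integrable martingale differences $\varepsilon_i$ in a Euclidean space and $s\in[1,2]$,
$$\mathbb E\Big\|\sum_i\varepsilon_i\Big\|\le2\sqrt2\,\mathbb E\Big(\sum_i\|\varepsilon_i\|^s\Big)^{1/s}.$$

The Euclidean form of the next lemma is standard (Karimi et al., 2016; Nouiehed et al., 2019).

**Lemma A.2.** Given Assumptions 3.1–3.2, the supremum defining $\Phi$ is attained, $\Phi$ is differentiable, and
$$\Phi(X+H)\le\Phi(X)+\langle\nabla\Phi(X),H\rangle+\kappa L\|H\|_2^2,\qquad\|\nabla\Phi-\nabla_Xf\|_*\le\kappa\|\nabla_Yf\|_*.$$

*Proof.* Let $E(Y)=\Phi(X)-f(X,Y)$. Wherever $E>0$, we have $\|\nabla\sqrt E\|_*\ge\sqrt{\mu/2}$. So for $0<a<\sqrt{\mu/2}$, a minimizer of $Y'\mapsto\sqrt{E(Y')}+a\|Y'-Y\|_2$ must have $E(Y')=0$. Letting $a\uparrow\sqrt{\mu/2}$ gives a maximizer $Y^*$ with
$$\|Y^*-Y\|_2\le\sqrt{2E(Y)/\mu}\le\|\nabla_Yf(X,Y)\|_*/\mu.$$
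PL and smoothness give $0\le\Phi(X+H)-f(X+H,Y^*)\le\kappa L\|H\|_2^2/2$. Hence $\nabla\Phi(X)=\nabla_Xf(X,Y^*)$, and both claims follow from the smoothness of $f$. ∎

### A.1 Proof of Theorem 1

Let $e_{x,t}$ be the average of $\|U^{(n)}_{t,i}-\nabla_Xf(Z_t)\|_*$ over $n$ and $i$, and define $e_{y,t}$ likewise. For all matrices $G$ and $U$,
$$\langle G,\operatorname{orth}U\rangle\ge\|G\|_*-2\|G-U\|_*.$$
Put $\gamma=\gamma_x+\gamma_y\le4\kappa\gamma_x$. By Lemma A.2, the potential $\mathcal L_t=2\Phi(X_t)-f(Z_t)$ satisfies
$$\begin{aligned}\mathcal L_{t+1}-\mathcal L_t&\le-\gamma_x\|\nabla_Xf\|_*+(2\kappa\gamma_x-\gamma_y)\|\nabla_Yf\|_*+2\gamma_xe_{x,t}+2\gamma_ye_{y,t}+2\kappa L\gamma_x^2+\tfrac L2\gamma^2\\&\le-\gamma_x\|\nabla\Phi(X_t)\|_*+2\gamma_xe_{x,t}+6\kappa\gamma_xe_{y,t}+10\kappa^2L\gamma_x^2.\end{aligned}\tag{2}$$

All local iterates of round $t$, and $Z_{t+1}$, lie within distance $\gamma$ of $Z_t$. Set $Z_{-1}=Z_0$ and unroll the momentum. Then $U_t-\nabla_Xf(Z_t)$ is a drift of norm at most $L\gamma/\beta$ plus a weighted sum of oracle errors. The weights sum to one and are at most $\beta/(Np)$. By Lemma A.1 and Jensen's inequality,
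$$\mathbb E\|U_t-\nabla_Xf(Z_t)\|_*\le L\gamma/\beta+3\sigma(\beta/(Np))^{1/q}\le7c\epsilon/\kappa.$$
The $X$-parts of $g^{(n)}_{t,i}$, $g^{(n)}_{t-1}$ and $g_{t-1}$ differ from the corresponding gradients at $Z_t$ by at most $\sigma+L\gamma$, $\sigma+2L\gamma$ and $\sigma+2L\gamma$ in expectation. Thus
$$\mathbb Ee_{x,t}\le7c\epsilon/\kappa+3\alpha\sigma+5L\gamma\le30c\epsilon/\kappa.$$
The same bound holds for $e_{y,t}$. Summing (2) bounds the average expected gradient norm by $\Delta/(\gamma_xT)+250c\epsilon\le\epsilon$. ∎

## B Appendix: The Hard Instance

We first build a game with primal norm $\ell_\infty$ and a Euclidean dual norm.

Fix integers $m,b\ge2$ and $J\ge1$. Split $[d]$, where $d=mb$, into consecutive blocks $B_1,\dots,B_m$ of size $b$. Set
$$\lambda_\ell=2^{-\ell},\qquad\lambda=\lambda_J,\qquad\delta=\lambda^4/d.$$
In this appendix, $\Lambda$ is any number with $\Lambda\ge\log(1+16/\delta)$. In particular, $\Lambda\ge J+2$ and $\Lambda\ge\log d$. Set
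$$\tau=\frac\lambda{4\Lambda},\qquad\tau'=\frac{c_1\tau}\Lambda,\qquad k=\Big\lfloor\frac{c_2}{\lambda\sqrt\Lambda}\Big\rfloor,$$
and assume $k\ge1$. The absolute constants $c_1,c_2\le1/16$ are fixed in Lemmas B.4 and B.6. The letters $C,c$ denote positive absolute constants independent of $c_1,c_2$.

The primal variable is $x\in\mathbb R^d$. The dual variables are $y_0,\dots,y_J\in\mathbb R^d$ and $z_1,\dots,z_m\in\mathbb R^k$. Powers and inequalities of vectors are coordinatewise, and $\nu(I)=\sum_{a\in I}\nu_a$.

We use two fixed smooth maps:

- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
- $\operatorname{sat}$ is radial, is the identity on the ball of radius 4, has values of norm at most 8, and has first and second derivatives bounded by $C$.

### B.1 Scores and Guides

For $a\in B_j$, define the *score* $\theta_a=-x_a-3\lambda j$. Let $M_I=\max_{a\in I}\theta_a$ and $M=M_{[d]}$. The *far set* is $\mathcal F=\{a:\theta_a<M-\lambda\}$.

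A smooth map of $x$ is *flat* if its partial derivative in $x_a$ vanishes whenever $x_a=0$. A map into Euclidean space is *$h$-regular* if its $i$-th derivative has operator norm at most $\Lambda^{O(1)}h^{-i}$ for $i=1,2$.

**Lemma B.1.** Let $I$ be a block or $[d]$, and let $h>0$.

(a) There is a flat function $M_{I,h}$ with $|M_{I,h}-M_I|\le h$, $\|DM_{I,h}\|\le C$ and $\|D^2M_{I,h}\|\le C\Lambda/h$.

(b) There is a flat, $h$-regular unit vector $e_{I,h}(x)$ supported on $I$. If its entry $a$ is nonzero, then $\theta_a\ge M_I-h$, and either $a=\min I$, or $x_a\ne0$, or $x_{a-1}\ne0$.

*Proof.* (a) Put $\tilde x_a=x_a\chi(2|x_a|/h)$, so that $|\tilde x_a-x_a|\le h/2$. Take
$$M_{I,h}=\frac h{2\Lambda}\log\sum_{a\in I}\exp\big(2\Lambda\theta_a(\tilde x)/h\big).$$

(b) For $a\in I$, put
$$t_a=\chi\Big(5+\frac{\theta_a(\tilde x)-M_{I,h}}h\Big)\Big[1-\big(1-\chi(|x_a|/h)\big)\big(1-\chi(|x_{a-1}|/h)\big)\Big],$$
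with the bracket replaced by 1 for $a=\min I$. If $t_a\ne0$, then $\theta_a\ge M_I-6h$ and the stated alternative holds.

Some $t_a$ equals 1. Indeed, let $a^*$ maximize the score on $I$. If $|x_{a^*}|\ge h$, take $a=a^*$. Otherwise take the first index of the maximal run in $I$ that ends at $a^*$ and has $|x_a|<h$ throughout. In both cases the bracket is 1 and $\theta_a\ge M_I-2h$.

Let $r=\lceil\Lambda\rceil$ and $e=t^r/\|t^r\|$. Since $\|t^r\|\ge1$, Hölder's inequality gives $\|t^{r-i}\|^2\le d^{i/r}\|t^r\|^2\le C\|t^r\|^2$ for $i=1,2$. Hence $\|D^i(t^r)\|\le\Lambda^{O(1)}h^{-i}\|t^r\|$, so $e$ is $h$-regular. Finally, replace $h$ by $h/6$. ∎

Define
$$\chi_j=\chi\Big(3+\frac{M_{B_j,\tau}-M_{[d],\tau}}\lambda\Big),\qquad P=\operatorname{softmax}\big((M_{B_j,\tau}/\tau)_j\big),\qquad Q|_{B_j}=\operatorname{softmax}(\theta|_{B_j}/\tau').$$
Then $\chi_j=1$ if $B_j\not\subset\mathcal F$, and $\chi_j=0$ if $M_{B_j}\le M-3\lambda$.

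With $\omega=\operatorname{sat}\big((z_{j,k}/\lambda)_j\big)\in\mathbb R^m$, the *guides* are
$$\begin{aligned}v_\ell&=\lambda_\ell\,e_{[d],\lambda_\ell}\qquad(\ell<J),\\ v_J|_{B_j}&=\lambda\chi_j\big(\sqrt{P_j}+m^{-1/2}\big)e_{B_j,\tau'},\\ v_{J+1}|_{B_j}&=\tfrac\lambda8\,\omega_j\big(\sqrt Q+b^{-1/2}\big)|_{B_j}.\end{aligned}\tag{3}$$
They satisfy $\|v_\ell\|\le2\lambda_\ell$ for $\ell\le J$, and $\|v_{J+1}\|\le2\lambda$. The first two derivatives of each entry of $\sqrt{\operatorname{softmax}}$, in $\ell_\infty$, are at most $C$ times that entry. With Lemma B.1, this shows that each $v_\ell/\lambda_\ell$ is $\lambda_\ell$-regular in $(x,z)$. The guides $v_0,\dots,v_J$ are flat.

### B.2 The Value Function

For $\nu\ge0$ with $\|\nu\|_1\le16$, let
$$R(\nu)=\tau\sum_j\phi(\nu(B_j))+\tau'\sum_a\phi(\nu_a),\qquad\phi(u)=\int_0^u\log(1+t/\delta)\,dt.$$
Its partial derivatives lie in $[0,\lambda/2]$. Write $D_R$ for its Bregman divergence, and note that $\phi''(u)=1/(u+\delta)$.

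Let $G(\nu)=\langle\theta,\nu\rangle-R(\nu)$. Let $\Psi(x)$ be its maximum over probability vectors, attained at the unique point $\nu^*$. Then $M-\lambda/2\le\Psi\le M$ and $\nabla\Psi=-\nu^*$.

Level $\ell\le J$ uses scores clipped to a window of width $O(\lambda_\ell)$. With $\psi(u)=u(1-\chi(-u))$, define
$$\underline\theta_\ell=M_{[d],\lambda_\ell}-4\lambda_\ell,\qquad\theta_a^\ell=\underline\theta_\ell+\lambda_\ell\,\psi\big((\theta_a-\underline\theta_\ell)/\lambda_\ell\big),$$
$$G_\ell(\nu)=(1-\|\nu\|_1)\underline\theta_\ell+\langle\theta^\ell,\nu\rangle-R(\nu)-6\lambda_\ell(\|\nu\|_1-1)_+.$$
These quantities satisfy
$$M-5\lambda_\ell\le\underline\theta_\ell\le M-3\lambda_\ell,\qquad\theta_a\le\theta_a^\ell\le\max\{\theta_a,\underline\theta_\ell\},\qquad-\lambda_\ell\le\theta_a^\ell-\underline\theta_\ell\le5\lambda_\ell.$$
So $G_\ell$ is concave, has supergradients bounded by $8\lambda_\ell$ in $\ell_\infty$, and dominates $G$ on probability vectors.

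**Lemma B.2.** The following hold.

(a) $\nu^*(\mathcal F)=0$, $\nu^*(B_j)\le CP_j$, and $\nu_a^*\le(\nu^*(B_j)+b\delta)Q_a$ for $a\in B_j$.

(b) If $\|\nu\|_1\le1$, then $\Psi-G_\ell(\nu)\ge\frac\lambda2\nu(\mathcal F)+D_R(\nu,\nu^*)$.

(c) If $\|\nu\|_1>1$, the derivative of $G_\ell$ at $\nu$ in direction $-\nu$ is at least $\lambda_\ell\|\nu\|_1$. On the whole domain, $0\le\Psi-G_\ell\le C\lambda_\ell$.

*Proof.* There is a multiplier $\theta^*$ with $\theta_a-\partial_aR(\nu^*)\le\theta^*$, with equality on the support of $\nu^*$. Hence $\theta^*\ge M-\lambda/2$ and $\nu^*(\mathcal F)=0$.

Let $a\in B_j$ lie in the support. Compare its optimality condition with that of $a'\in B_j$, and with that of the best coordinate of $B_{j'}$. Since $\tau'\Lambda\le\tau$,
$$\nu^*_{a'}+\delta\ge\nu_a^*\exp\Big(\frac{\theta_{a'}-\theta_a}{\tau'}\Big),\qquad\nu^*(B_{j'})+\delta\ge\nu^*(B_j)\exp\Big(\frac{M_{B_{j'}}-M_{B_j}}\tau-1\Big).$$
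Sum over $a'$ and $j'$ respectively, and use $|M_{B_j,\tau}-M_{B_j}|\le\tau$. This proves (a).

For (b), expand
$$\Psi-G_\ell(\nu)=D_R(\nu,\nu^*)+\sum_a\nu_a\big(\theta^*+\partial_aR(\nu^*)-\theta_a^\ell\big)+(1-\|\nu\|_1)(\theta^*-\underline\theta_\ell).$$
Every term is nonnegative, and the coefficient of $\nu_a$ is at least $\lambda/2$ on $\mathcal F$.

For (c), along $-\nu$ the penalty gains $6\lambda_\ell\|\nu\|_1$, the affine part loses at most $5\lambda_\ell\|\nu\|_1$, and $R$ decreases. With (b), this gives $G_\ell\le\Psi$. The upper bound follows from $G_\ell(0)=\underline\theta_\ell$ and the supergradient bound. ∎

### B.3 The Multiscale Function

Let $\mathcal K$ be the compact convex set of $\xi=(u_0,\dots,u_J,w_0,\dots,w_{J+1})$ such that, writing $u_{J+1}=w_{J+1}$,
$$u_\ell\ge\sqrt{u_{\ell+1}^2+w_\ell^2},\quad\|w_\ell\|\le2\lambda_\ell\quad(\ell\le J),\qquad\|u_\ell\|\le4\lambda_\ell\quad(\ell\le J+1).$$
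Put $\nu_\ell=(u_\ell^2-u_{\ell+1}^2-w_\ell^2)/\lambda_\ell^2$. Then $\nu_\ell\ge0$, $\|\nu_\ell\|_1\le16$, and $(\nu,w)$ determines $u=(u_0,\dots,u_J)$ through
$$u_\ell^2=\sum_{i=\ell}^J\lambda_i^2\nu_i+\sum_{i=\ell}^{J+1}w_i^2.\tag{4}$$
With $c_0=1/64$, define
$$\mathcal G(x,\xi)=c_0\sum_{\ell=0}^J\lambda_\ell G_\ell(\nu_\ell),\qquad\Phi_0(x)=c_0\Psi(x)\sum_{\ell=0}^J\lambda_\ell,$$
and the Moreau envelope
$$F(x,y,v)=\max_{\xi\in\mathcal K}\Big\{\mathcal G(x,\xi)-\tfrac12\|u-y\|^2-\tfrac12\|w-v\|^2\Big\}.\tag{5}$$
By Lemma B.2, $F\le\Phi_0$.

**Lemma B.3.** The maximizer $\xi$ in (5) is unique, and $\nabla F=(\nabla_x\mathcal G(x,\xi),\,u-y,\,w-v)$ is $\Lambda^{O(1)}$-Lipschitz.

*Proof.* The map $\nu_\ell(\xi)$ is quadratic. By the supergradient bound, at any $\xi$ the function $\lambda_\ell G_\ell(\nu_\ell(\xi'))$ is at most an affine function touching it at $\xi$, plus
$$8\big(\|u_\ell'-u_\ell\|^2+\|u_{\ell+1}'-u_{\ell+1}\|^2+\|w_\ell'-w_\ell\|^2\big).$$
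So $\mathcal G-\frac14\|\xi\|^2$ is concave, and the objective in (5) is $\frac12$-strongly concave.

By Lemma B.1(a), $\nabla_x\mathcal G$ is bounded by $C$ in $\ell_1$ and is $C\Lambda^2$-Lipschitz in $x$. It is $C\Lambda$-Lipschitz in $\xi$, because each $\lambda_\ell\nu_\ell$ is $C$-Lipschitz from $\mathcal K$ to $\ell_1$ by Cauchy–Schwarz. Strong concavity then makes the maximizer $C\Lambda$-Lipschitz in $(x,y,v)$. Danskin's theorem completes the proof. ∎

The next lemma is the core of the construction.

**Lemma B.4.** Let $v$ be given by (3), and let $\xi$ maximize (5). Put
$$g=\|u-y\|,\qquad\omega_j'=\|u_0|_{B_j}\|,\qquad\zeta=\|w-v\|+\lambda\|\omega-\omega'\|.$$
If $c_1$ is small enough, then
$$\|w-v\|\le C\sqrt\Lambda\,g,\qquad\Phi_0-F\le\Lambda^{O(1)}(g^2+\zeta^2)/\lambda.$$

*Proof.* Let $E_\ell=\Psi-G_\ell(\nu_\ell)$ and $E=\max_\ell E_\ell$. Let $\ell_0$ be the first level with $\|\nu_{\ell_0}\|_1>1$, and let $\ell_0=J+2$ if there is none. For $\ell\le J$ with $\ell<\ell_0$, we have $\|u_\ell\|^2\le(1+4+4)\lambda_\ell^2$. So the norm constraint on $u_\ell$ is slack.

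*Step 1: first-order conditions.* Let $\nu'\ge0$ be supported on the support of $u_\ell$. Move $\nu_\ell$ towards $\nu'$, keeping $w$ and the other $\nu_i$ fixed. By (4), only $u_0,\dots,u_\ell$ change, and $u_i$ has velocity $\lambda_\ell^2(\nu'-\nu_\ell)/(2u_i)$. Small moves are feasible if $\ell<\ell_0$, or if $\ell=\ell_0$ and $\nu'=0$. In these cases, optimality of $\xi$ and $u_i\ge u_\ell$ bound the directional derivative:
$$G_\ell'(\nu_\ell;\nu'-\nu_\ell)\le Cg\sqrt{\Lambda\mathcal Q},\qquad\mathcal Q=\sum_{\rho_a>0}\frac{(\nu_a'-\nu_{\ell,a})^2}{\rho_a},\qquad\rho=\frac{u_\ell^2}{\lambda_\ell^2}\ge\nu_\ell.\tag{6}$$
If $\ell_0\le J$, take $\ell=\ell_0$ and $\nu'=0$. Then $\mathcal Q\le\|\nu_{\ell_0}\|_1$, and Lemma B.2(c) gives
$$\lambda_{\ell_0}\le C\sqrt\Lambda\,g,\qquad E_\ell\le C\lambda_{\ell_0}\le C\Lambda g^2/\lambda\quad(\ell\ge\ell_0-1).\tag{7}$$

Next, move $(w_\ell)_{\ell<\ell_0}$ a small fraction $t$ of the way to $(v_\ell)_{\ell<\ell_0}$, keeping $\nu$ fixed. Let $A$ be the distance between these two vectors. The move is feasible, and by (4) each $u_\ell$ moves by at most $tA$. Optimality gives $A^2\le\sqrt\Lambda\,gA$. The remaining part of $w-v$, if any, has norm at most $C\lambda_{\ell_0}$. With (7), this proves the first claim.

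*Step 2: ideal guides.* Put
$$\bar\omega_j=\big(\nu_0(B_j)+\|v_J|_{B_j}\|^2\big)^{1/2}.$$
Let $\bar w$ be (3) with $\bar\omega$ in place of $\omega$, and let $\bar u$ be obtained from $(\nu,\bar w)$ by (4).

By (4), $\bar\omega_j\le\omega_j'+\|(w_J-v_J)|_{B_j}\|$. Hence $\|(|\bar w|-|w|)_+\|\le C\zeta$, and therefore
$$\|(\bar u_\ell-u_\ell)_+\|\le C\zeta.\tag{8}$$
If $B_j\not\subset\mathcal F$, then $\chi_j=1$, and so
$$\bar\omega_j^2\ge\lambda^2/m\ge b\delta,\qquad\bar u_{\ell,a}^2\ge\delta/64\quad(a\in B_j).\tag{9}$$

*Step 3: comparison with a target.* Let $\ell\le J$ and $\ell<\ell_0$. Call a probability vector $\nu'$ a *target* for level $\ell$ if $\nu'\le C\bar u_\ell^2/\lambda_\ell^2$. Write $E'=\Psi-G(\nu')$. We claim that
$$E_\ell\le E'+\frac{C\tau'}\lambda(E_\ell+E')+\frac{C\Lambda}{\tau'}(g^2+\zeta^2).\tag{10}$$
Let $\mathcal Z=\{a:u_{\ell,a}<\bar u_{\ell,a}/2\}$. By (8), $(\nu_\ell+\nu')(\mathcal Z)\le C\zeta^2/\lambda_\ell^2$. Let $\nu''$ be $\nu'$ with its entries on $\mathcal Z$ set to zero. Then
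$$\nu_\ell+\nu''\le C\rho,\qquad G_\ell(\nu'')\ge G(\nu')-C\zeta^2/\lambda.$$
Form $\mathcal Q$ with $\nu''$ in place of $\nu'$. Outside $\mathcal Z\cup\mathcal F$, (9) gives $\delta\le C\rho_a$. So these terms of $\mathcal Q$ sum to at most $CD_R(\nu'',\nu_\ell)/\tau'$. Each remaining term is at most $C(\nu_{\ell,a}+\nu_a')$. Lemma B.2(b) bounds the mass on $\mathcal F$, and we obtain
$$D_R(\nu'',\nu_\ell)\ge c\tau'\mathcal Q-C\tau'\big(\zeta^2/\lambda^2+(E_\ell+E')/\lambda\big).$$
Both $\nu_\ell$ and $\nu''$ have mass at most one, so (6) reads
$$G_\ell(\nu'')-G_\ell(\nu_\ell)+D_R(\nu'',\nu_\ell)\le Cg\sqrt{\Lambda\mathcal Q}.$$
Since $Cg\sqrt{\Lambda\mathcal Q}-c\tau'\mathcal Q\le C\Lambda g^2/\tau'$, (10) follows.

*Step 4: targets from the next level.* Let $\ell<J$ and $\ell+1<\ell_0$. Let $\nu^\flat$ be the restriction of $\nu_{\ell+1}$ to $\{a:\theta_a\ge\underline\theta_{\ell+1}\}$, and let $r=1-\|\nu^\flat\|_1$. By (4),
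$$\nu'=\nu^\flat+r\,e_{[d],\lambda_\ell}^2$$
is a target. The added mass lies on scores at least $M-\lambda_\ell\ge\underline\theta_{\ell+1}+\lambda$, and it raises $R$ by at most $r\lambda/2$. Thus
$$G(\nu')\ge\langle\theta,\nu^\flat\rangle+r\underline\theta_{\ell+1}-R(\nu^\flat)\ge G_{\ell+1}(\nu_{\ell+1}).$$
That is, $E'\le E_{\ell+1}$.

*Step 5: a target for the last level.* Suppose $\ell_0=J+2$. Call block $j$ *deficient* if $\nu^*(B_j)>4\bar\omega_j^2$. Let $\nu'$ equal $\nu^*(B_j)\,e_{B_j,\tau'}^2$ on deficient blocks, and $\nu^*$ elsewhere.

Only blocks satisfying (9) carry mass. By Lemma B.2(a), $\nu'\le Cv_J^2/\lambda^2$ on deficient blocks, and $\nu_a'\le5\bar\omega_j^2Q_a\le C\bar w_{J+1,a}^2/\lambda^2$ on the others. So $\nu'$ is a target for level $J$.

Let $r$ now be the total $\nu^*$-mass of the deficient blocks. Since $\nu'$ and $\nu^*$ have the same block masses, $E'\le(\tau'+\tau'\Lambda)r\le2c_1\tau r$. On a deficient block, both $\nu_0(B_j)$ and $\delta$ are at most $\nu^*(B_j)/4$. Hence $E_0\ge D_R(\nu_0,\nu^*)\ge\tau r/8$, and so $E'\le16c_1E_0$.

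*Step 6: telescoping.* Apply (10) from fine levels to coarse ones with the targets of Step 4. Start from (7) if $\ell_0\le J$, and from Step 5 otherwise. There are at most $\Lambda$ levels, so
$$E\le\Big(16c_1+\frac{C\Lambda\tau'}\lambda\Big)E+\frac{C\Lambda^2}{\tau'}(g^2+\zeta^2).$$
Since $\Lambda\tau'/\lambda\le c_1$, we can fix $c_1$ so that the coefficient of $E$ on the right is at most $\frac12$. Finally, $\Phi_0-F\le E+g^2+\zeta^2$. ∎

### B.4 The Chains

Fix a smooth $\Theta\ge0$ with $0\le\Theta'\le1$, $\Theta'=1$ on $[-1,1]$, and $\Theta'=0$ outside $[-2,2]$. For $t\in\mathbb R^k$, with the convention $t_0=1$, let
$$h_i(t)=\Theta(1)-\tfrac12-\chi(2t_{i-1})\Theta(t_i),\qquad H(t)=\tfrac12\|t\|^2+\sum_{i=1}^kh_i(t).$$
Put $A_j=\lambda\|\operatorname{sat}(y_0)|_{B_j}\|$. Define
$$W_{j,i}=A_j^2h_i(z_j/A_j),\qquad W=\tfrac12\|z\|^2+\sum_{j,i}W_{j,i},$$
with $W_{j,i}=0$ when $A_j=0$.

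**Lemma B.5.** Any sum of distinct terms $W_{j,i}$ has a $C$-Lipschitz gradient of norm at most $C$, with $z$-entries at most $C\lambda$ in magnitude. Moreover, with $g'=\|\nabla_zW\|$,
$$0\le W\le Ckg'^2,\qquad\|(z_{j,k}-A_j)_j\|\le Cg',\qquad\|\nabla_yW\|\le Ck\lambda g'.$$

*Proof.* Regard $W_{j,i}$ as a function of $\lambda\operatorname{sat}(y_0)|_{B_j}$ and at most two entries of $z_j$. Since $\chi'$ and $\Theta'$ have compact support, its gradient is $O(A_j)$, and its Hessian is $O(1)$ where $A_j\ne0$. The gradient therefore extends continuously to $A_j=0$. The first assertion follows by summation, using $\sum_jA_j^2\le64\lambda^2$ and $k\lambda^2\le1$.

The function $u^2/2-\Theta(u)$ is minimized at 1, so $H\ge H(\mathbf1)=0$. We claim that
$$H\le Ck\|\nabla H\|^2,\qquad|t_k-1|\le C\|\nabla H\|,\qquad|2H-\langle t,\nabla H\rangle|\le Ck\|\nabla H\|.\tag{11}$$
Note that $|\partial_iH-t_i|\le C$. Also, $2H-\langle t,\nabla H\rangle$ is bounded by $Ck$, has bounded partial derivatives, and vanishes at $\mathbf1$. There are two cases.

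- If some $t_i<\frac12$, the first such index has $\partial_iH\le t_i-\Theta'(t_i)\le-\frac12$. Then $\|\nabla H\|\ge\frac12$, and (11) follows from the bounds just noted.
- Otherwise $|\partial_iH|=|t_i-\Theta'(t_i)|\ge|t_i-1|$ for every $i$. Then $\|t-\mathbf1\|\le\|\nabla H\|$, and (11) follows using $H\le C\|t-\mathbf1\|^2$.

Apply (11) to each summand of $W=\sum_jA_j^2H(z_j/A_j)$. Blocks with $A_j=0$ contribute $\frac12\|z_j\|^2$ and satisfy the bounds directly. ∎

Define
$$f_0(x,y,z)=F(x,y,v(x,z))-W(y_0,z).$$
Call $z_{j,i}$ *link* number $(j-1)k+i$. For $N\ge2$, client $n$ *owns* the links with the same parity as $n$. Let $N_n\ge N/3$ be the number of clients of that parity, and set
$$\tilde f^{(n)}=F(x,y,v(x,z))+\tfrac12\|y\|^2-\frac N{N_n}\sum_{(j,i)\text{ owned by }n}W_{j,i}.$$
For $N=1$, the client owns all links and $N_1=1$. In either case the average over clients is $\tilde f=f_0+\frac12\|(y,z)\|^2$.

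**Lemma B.6.** If $c_2$ is small enough, the following hold.

(a) $\nabla\tilde f^{(n)}$ is $\Lambda^{O(1)}$-Lipschitz. Also $\|\nabla_x\tilde f^{(n)}\|_1\le\Lambda^{O(1)}$, $\|\nabla_{y,z}\tilde f^{(n)}\|\le C$ and $\|\nabla_z\tilde f^{(n)}\|_\infty\le C\lambda$.

(b) $\sup_{y,z}f_0=\Phi_0$, $\Phi_0(x)-f_0(x,0,0)\le C$, and
$$\Phi_0-f_0\le\Lambda^{O(1)}\|\nabla_{y,z}f_0\|^2/\lambda.$$

*Proof.* (a) Apply the chain rule with Lemmas B.3 and B.5. The second derivative of $v_\ell$ is at most $\Lambda^{O(1)}/\lambda_\ell$, and it multiplies $w_\ell-v_\ell$, whose norm is at most $C\lambda_\ell$. The only guide depending on $z$ is $v_{J+1}$, which is $C$-Lipschitz in $z$.

(b) Lemmas B.4 and B.5 give
$$g\le\|\nabla_yf_0\|+Ck\lambda g',\qquad g'\le\|\nabla_zf_0\|+C\sqrt\Lambda\,g.$$
Since $k\lambda\sqrt\Lambda\le c_2$, a small $c_2$ yields $g+g'\le C\sqrt\Lambda\|\nabla_{y,z}f_0\|$.

The map $\operatorname{sat}$ fixes both $u_0$ and $\omega'$, so
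$$\lambda\|\omega-\omega'\|\le C\|(z_{j,k}-A_j)_j\|+C\lambda\|y_0-u_0\|\le C(g'+g).$$
Thus $\zeta\le C\sqrt\Lambda(g+g')$, and the two lemmas give the stated inequality.

We have $f_0\le\Phi_0$. A smooth function that is bounded above has points with arbitrarily small gradient, so the inequality forces $\sup_{y,z}f_0=\Phi_0$. Taking $\xi=0$ in (5) bounds the gap at $y=z=0$. ∎

For $0\le K<(m-1)k$ and $0\le r\le b$, let $\mathcal S(K,r)$ be the set of coordinates consisting of

- links $1,\dots,K$, and
- all $x_a$ and $y_{\ell,a}$ with $a\le\lfloor K/k\rfloor b+r$.

These sets increase with $K$ and $r$.

**Lemma B.7.** If $(x,y,z)$ is supported on $\mathcal S(K,r)$ with $r<b$, then $\nabla\tilde f^{(n)}$ is supported on $\mathcal S(K,r+1)$ together with link $K+1$. The entry on that link vanishes unless client $n$ owns it.

*Proof.* Let $j_0=\lfloor K/k\rfloor+1$ and $a>(j_0-1)b+r+1$. The last entry of $x$ in $B_{j_0}$ is zero, so $M\ge-3\lambda j_0$ and $\chi_j=0$ for $j>j_0$. Also $\omega_j=0$ for $j\ge j_0$. With Lemma B.1(b), this shows that every guide vanishes at index $a$.

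Let $\xi_a$ collect the entries of the maximizer at index $a$. Setting $\xi_a=0$ preserves feasibility. It lowers $\mathcal G$ by at most $8c_0\sum_\ell\lambda_\ell^2\nu_{\ell,a}\le\frac18\|\xi_a\|^2$, and lowers the penalty in (5) by $\frac12\|\xi_a\|^2$. Hence $\xi_a=0$, and $\partial F/\partial y_{\ell,a}=0$.

The derivative in $x_a$ also vanishes. Indeed, $x_a$ enters only through flat maps, through scores multiplied by $\nu_{\ell,a}=0$, and through $Q$ multiplied by $\omega_j=0$. Each $W_{j,i}$ is even in $y_{0,a}$, so it contributes nothing at index $a$.

It remains to consider links beyond $K$. The function $F$ is even in each entry of $v$. So $F(x,y,v(x,z))$ is even in each $z_{j,k}$ and contributes nothing on those links. Since $\chi(0)=\chi'(0)=0$, a zero link $z_{j,i}$ can receive a gradient only from $W_{j,i}$. This requires $A_j\ne0$, hence $j\le j_0$. It also requires $i=1$ or $z_{j,i-1}\ne0$. Only link $K+1$ qualifies. ∎

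## C Appendix: Proof of Theorem 2

Assume $T\le T_*$, since otherwise there is nothing to prove.

### C.1 Embedding into Matrices

Freeze $x_a=0$ on the last block $B_m$. Let $d'$ be the number of remaining coordinates of $(x,y,z)$, and assign to them orthonormal vectors $o_\iota\in\mathbb R^D$. Put
$$\eta=\frac{c_0}{6md},\qquad R_0=\frac{C_1}\eta,\qquad S(u)=R_0\operatorname{sat}(u/R_0),$$
where $C_1$ is a large absolute constant.

Let $X\in\mathbb R^{(d-b)\times D}$ have rows $X_a$, and let $Y\in\mathbb R^D$. Define $\Pi(X,Y)=(x,y,z)$ by $x_a=\langle o_a,S(X_a)\rangle$, with dual coordinates $\langle o_\iota,S(Y)\rangle$. Set
$$f^{(n)}(X,Y)=\tilde f^{(n)}(\Pi(X,Y))-\tfrac12\|Y\|^2+\tfrac\eta2\|X\|_F^2.$$

**Lemma C.1.** For some $L_0=\Lambda^{O(1)}$, this game satisfies Assumptions 3.1–3.2 with smoothness $L_0$, PL constant $\lambda/L_0$ and initial gap $C(1+m\lambda)$. If $|x_a|\le\lambda$ for some $a\notin B_m$, then $\|\nabla\Phi(X)\|_*\ge c_0/2$.

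*Proof.* Row norms are at most the spectral norm. So the first two derivatives of $\Pi$ are bounded by $C$ in the relevant norms. Smoothness follows from Lemma B.6(a) and $\eta d\le1$.

We claim that $\Phi=\Phi_0(x)+\frac\eta2\|X\|_F^2$. For $\|Y\|\le4R_0$,
$$f=f_0(\Pi(X,Y))-\tfrac12\|Y_\perp\|^2+\tfrac\eta2\|X\|_F^2,$$
where $Y_\perp$ is the component orthogonal to the dual vectors $o_\iota$. Lemma B.6(b) gives the PL inequality there, relative to the claimed value.

For $\|Y\|>4R_0$, Lemma B.6 gives $|\tilde f\circ\Pi-\Phi_0|\le CR_0$. So the gap to the claimed value lies in $[0,\|Y\|^2]$, while $\|\nabla_Yf\|\ge\|Y\|-C\ge\|Y\|/2$. The PL inequality thus holds everywhere, and it identifies $\Phi$ as in Lemma B.6. The initial gap bound follows from $M\ge-3\lambda m$ and $\Phi(0)\le0$.

For the last claim, the hypothesis gives $M\ge-3\lambda m+2\lambda$. Hence $\nu^*(B_m)=0$, and $x_a\le3\lambda m$ on the support of $\nu^*$.

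If $\|X\|_F\le R_0$, let $O$ have row $o_a$ for each $a$ in that support, and zero rows elsewhere. Then $\|O\|_2=1$ and
$$\langle\nabla\Phi(X),O\rangle\le-c_0+3\eta d\lambda m\le-c_0/2.$$
If $\|X\|_F>R_0$, then $\|\nabla\Phi(X)\|_*\ge\eta R_0-C\ge1$. ∎

Now take $\Lambda$ as in Theorem 2. Choose
$$\lambda=2^{-J}\in[L_0^2/\kappa,\,2L_0^2/\kappa),\qquad m=\Big\lfloor\frac{cL\Delta}{L_0\lambda\epsilon^2}\Big\rfloor,\qquad b=Tp+2,$$
with $c$ small. For large $C_0$, we have $J,k\ge1$ and $m\ge2$. Also $1+16/\delta\le49pT_*^4\le\exp(\Lambda)$, as Appendix B requires.

With $\Gamma=512\epsilon$, rescale each objective to
$$Z\mapsto\frac{\Gamma^2L_0}L\,f^{(n)}\Big(\frac{LZ}{\Gamma L_0}\Big).$$
This multiplies gradients by $\Gamma$. The rescaled game satisfies Assumptions 3.1–3.2 with the prescribed $L,\kappa,\Delta$, and the gradient bound of Lemma C.1 becomes $4\epsilon$. The number of links to be traversed is
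$$K_*=(m-1)k\ge\frac{\kappa^2L\Delta}{\epsilon^2\Lambda^{O(1)}}.\tag{12}$$
We describe queries in unscaled coordinates below.

### C.2 The Oracle

At a query, let $\mathbf p=\Pi(X,Y)$. Obtain $\mathbf p^\circ$ by zeroing all entries of magnitude at most $h_0$, where $0<h_0\le\lambda$ is chosen below. Put
$$\mathbf g=\nabla\tilde f^{(n)}(\mathbf p),\qquad\mathbf g^\circ=\nabla\tilde f^{(n)}(\mathbf p^\circ).$$
Let $K^\circ<K_*$ be the least index such that $\mathbf p^\circ$ is supported on $\mathcal S(K^\circ,b-1)$. Let $\mathbf g^+$ be the part of $\mathbf g^\circ$ on link $K^\circ+1$. If there is no such index, put $\mathbf g^+=0$.

Draw independent Bernoulli variables $\mathsf B,\mathsf B'$ with means
$$\pi=\min\{1,(C_2\lambda\epsilon/\sigma)^q\},\qquad\pi'=1/(8NpT_*).$$
The oracle returns $\Gamma\,[D\Pi^\top\hat{\mathbf g}+(\eta X,-Y)]$, where
$$\hat{\mathbf g}=\mathbf g^\circ+(\mathsf B/\pi-1)\mathbf g^++(\mathsf B'/\pi')(\mathbf g-\mathbf g^\circ).$$
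It is unbiased, since
$$\hat{\mathbf g}-\mathbf g=(\mathsf B/\pi-1)\mathbf g^++(\mathsf B'/\pi'-1)(\mathbf g-\mathbf g^\circ).$$

Measure errors by $\sqrt d\,\|\cdot\|_F$ for $X$, and by the Euclidean norm for $Y$. The first error term affects only $Y$, and vanishes if $\pi=1$. We have $\|\mathbf g^+\|\le C\lambda$ and $\mathbb E|\mathsf B/\pi-1|^s\le2\pi^{1-s}$. So this term contributes $L^s$ norm at most $\sigma/2$ for a large absolute constant $C_2$.

By smoothness, the second term contributes at most $\sigma/2$ once $h_0$ is small enough. This choice does not depend on $D$. Thus Assumption 3.3 holds.

### C.3 Progress of a Randomized Algorithm

Suppose that
$$T\le\frac{K_*}{8\min\{1,Np\pi\}}.\tag{13}$$
Choose the orthonormal family $(o_\iota)$ uniformly at random. Call a round *successful* if one of its coins $\mathsf B$ equals 1. Let $K_t$ count the successful rounds before round $t$.

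By Markov's inequality and a union bound, with probability at least $3/4$ we have $K_T<K_*$ and every $\mathsf B'$ equals 0. Condition on such coins and on the algorithm's seed.

For $N\ge2$, assign to query $i$ of client $n$ in round $t$ the set $\mathcal A=\mathcal S(K,tp+i)$. Here $K=K_{t+1}$ if the client owns link $K_t+1$, and $K=K_t$ otherwise. If $\mathbf p^\circ$ is supported on $\mathcal A$, then $\hat{\mathbf g}$ is supported on $\mathcal S(K,tp+i+1)$. By Lemma B.7, we only need to check link $K+1$:

- In a successful round, the client does not own that link.
- In an unsuccessful round, its entry is masked if $K^\circ=K$, and is already zero if $K^\circ<K$.

For $N=p=1$, use $\mathcal A=\mathcal S(K_t,t)$. Then $\hat{\mathbf g}$ is supported on $\mathcal S(K_{t+1},t+1)$. In both cases, assign $\mathcal A=\mathcal S(K_T,Tp)$ to the output.

Consider an idealized run in which the oracle zeroes all coordinates outside $\mathcal A$ before forming $\mathbf p^\circ$. By induction, each query and the output of this run depend only on the vectors $(o_\iota)_{\iota\in\mathcal A}$ of their assigned set.

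Given those vectors, any other $o_\iota$ is uniform on the unit sphere of their orthogonal complement. Since $\|S\|\le8R_0$, the corresponding coordinate of $\mathbf p$ exceeds $h_0$ in magnitude with probability at most
$$\frac{64R_0^2}{h_0^2(D-d')}.$$
Take $D$ so large that, with probability at least $3/4$, this happens for no query and not for the output. On that event, the real and idealized runs coincide, again by induction.

The set $\mathcal S(K_T,Tp)$ omits the last primal coordinate of $B_{m-1}$. At the output, that coordinate therefore has magnitude at most $h_0\le\lambda$. By Lemma C.1, $\|\nabla\Phi(\hat X)\|_*\ge4\epsilon$ with probability at least $1/2$.

Hence some fixed orthonormal family gives $\mathbb E\|\nabla\Phi(\hat X)\|_*\ge2\epsilon$, contrary to the guarantee. So (13) fails. By (12) and the choice of $\pi$,
$$T\ge\frac{\kappa^2L\Delta}{\epsilon^2\Lambda^{O(1)}}\Big[1+\frac1{Np}\Big(\frac{\kappa\sigma}{\epsilon\Lambda^{O(1)}}\Big)^q\Big]\ge\frac{T_*}{\Lambda^{C_0q}}.$$

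### C.4 Exact Gradients

Let $\sigma=0$ and $N=p=1$, and let the algorithm be deterministic, with $T<K_*$. Take $D$ sufficiently large and choose the vectors $o_\iota$ adaptively.

After seeing query $t$, choose the vectors not yet chosen in $\mathcal S(t+1,t+1)$. Make them orthogonal to the earlier ones and to all rows $X_a$ and vectors $Y$ queried so far. At the end, choose the remaining vectors in the same way, orthogonal also to the rows of the output.

Since $S$ is radial, the image of query $t$ under $\Pi$ is supported on $\mathcal S(t,t)$. By Lemma B.7, its exact gradient involves only vectors already chosen, so the construction is consistent. At the output, the last primal coordinate of $B_{m-1}$ is zero, and Lemma C.1 gives $\|\nabla\Phi(\hat X)\|_*\ge4\epsilon$. Therefore $T\ge K_*$ is necessary, and (12) completes the proof. ∎
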